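# MAXIMUM CUTS IN CIRCULANTS OF BOUNDED DEGREE

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

The *circulant* $C_n(a_1,\dots,a_k)$ with *jumps* $a_1,\dots,a_k$ is the graph on $\mathbb Z_n$ in which $x$ is joined to all $x\pm a_i$. We always assume that the $2k$ residues $\pm a_i$ are distinct and nonzero, so the graph is simple, unweighted and $2k$-regular. We write $MC(G)$ for the largest number of edges in a cut of $G$, and $\lambda_\infty$ for the largest Laplacian eigenvalue.

Mohar and Poljak [MP] proved that $MC(G)\le\lambda_\infty n/4$, and called $G$ *exact* if equality holds. Their bound led to the semidefinite relaxation of max-cut ([DP], [GW]). They tested it on circulants with two jumps, for which Poljak and Turzík [PT] had found the formula
$$MC(C_n(1,r))=2n-\min\,(p+|tn-pr|).\tag{1}$$
The minimum is over integers $p,t\ge0$ with $p\equiv n$ and $t\not\equiv r \pmod 2$. For instance, $MC(C_{r^2+1}(1,r))=2(r^2-r+1)$ for even $r$, and the error of the eigenvalue bound on these graphs is unbounded. A circulant with a fixed number of jumps is described by $O(\log n)$ bits and has an explicit spectrum. One may therefore hope for a formula like (1), or for a sharp and easily computed bound, for every fixed $k$. The hardness results of [CGV] for cliques and colourings in circulants do not exclude this, since they need unboundedly many jumps.

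In this paper we show that no such formula exists once $k$ exceeds an absolute constant. A *polynomial family* is a sequence $G_N=C_{n(N)}(a_1(N),\dots,a_k(N))$, $N=1,2,\dots$, given by integer polynomials. It is *linear*, *quadratic* or *cubic* if their degrees are at most $1$, $2$ or $3$. Call a sequence $g(1),g(2),\dots$ of nonnegative integers *certifiable* if it is polynomially bounded and the relation $g(r)>z$ is accepted by a nondeterministic Turing machine in time polynomial in $r+z$. Examples are the Turán numbers of any fixed hypergraph, the size of a largest progression-free subset of $\{1,\dots,r\}$, and the indicator of the orders of projective planes.

The max-cuts of a polynomial family clearly form a certifiable sequence. Our main result is a converse. For every sufficiently large $k$ there are one cubic family $G_N$ with $k$ jumps, a polynomial $P$ and a constant $c>0$ such that **every** certifiable sequence satisfies
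$$MC(G_{N(r)})=P(N(r))+c\,g(r)\qquad(r=1,2,\dots)$$
for a suitable polynomial $N(r)$. For such $k$, the max-cut problem with binary input is NEXP-complete, already on one quadratic family. It is solvable in time polynomial in $n$ if and only if $\mathrm E=\mathrm{NE}$. Our threshold for $k$ is very large, and we do not determine the least possible one.

Exactness behaves in the opposite way. For every fixed $k$ it can be decided in time polynomial in $\log n$, and in every polynomial family it is an eventually periodic property.

The encoding of computations by tilings goes back to Wang and Berger [B]. The closest earlier result is that of Gottesman and Irani [GI], who proved NEXP-completeness of tiling problems whose only input is the size of the grid. We borrow their use of a binary counter and of odd side lengths. Optimization versions are studied in [AI], and the periods of tilings are characterized in [JV]. In these works a site has many states and the interactions can be chosen freely. For a cut in a circulant there are two states and unit weights, and translations, reflection and exchange of the two sides are unavoidable symmetries. We overcome this with a rigid gadget and with sets having distinct sums. Such sets were used for circulants in [CGV].

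Section 2 converts arbitrary local rules into unweighted Cayley graphs. Section 3 contains the results on polynomial families. Exact circulants are treated in Section 4.

## 2. BASIC RESULTS ON CUTS IN ABELIAN CAYLEY GRAPHS

Let $d\in\{2,3\}$. A *torus* is a group $\Gamma=\mathbb Z_{m_1}\times\dots\times\mathbb Z_{m_d}$ with all $m_i\ge5$. Its unit vectors are $e_1,\dots,e_d$. For $S\subset\mathbb Z_q\times\mathbb Z^d$, let $G(S,\Gamma)$ be the Cayley graph of $\mathbb Z_q\times\Gamma$ with jumps $S$. Let $H$ be the set of nonzero vectors in $\{-2,\dots,2\}^d$ whose first nonzero coordinate is positive. The vectors $\pm h$, $h\in H$, remain distinct in every torus. We identify a cut with a function $f$ taking values $\pm1$.

We start from the Möbius ladder $M_p$, where $p\ge8$ is divisible by $4$. It has vertex set $\mathbb Z_p$, *rim edges* $\{x,x+1\}$ and *rungs* $\{x,x+p/2\}$. Define $\sigma:\mathbb Z_p\to\{\pm1\}$ by
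$$\sigma(x)=(-1)^x\quad(0\le x<p/2),\qquad \sigma(x+p/2)=-\sigma(x).$$

**Lemma 2.1.** *Every cut of $M_p$ leaves at least two edges uncut. It leaves exactly two if and only if it is a translate of $\sigma$.*

Proof. Two consecutive rungs lie on a 4-cycle, which contains an even number of uncut edges. If some but not all rungs are cut, at least two of these cycles contain exactly one uncut rung, and hence an uncut rim edge. This gives three uncut edges. If no rung is cut, there are at least $p/2\ge4$.

Suppose all rungs are cut. The path $0,1,\dots,p/2$ has even length and ends of opposite sign, so it contains an uncut edge. Uncut rim edges come in opposite pairs, and there is just one pair precisely when $f$ is a translate of $\sigma$. ∎

Put $\chi(0)=1$, $\chi(p/2)=-1$, and $\chi=0$ elsewhere on $\mathbb Z_p$. Then $\sigma(x-1)+\sigma(x)=2\chi(x)$. Hence the function $\rho(a)=\sum_x\sigma(x)\sigma(x+a)$ satisfies
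$$\rho(a-1)+2\rho(a)+\rho(a+1)=4\sum_x\chi(x)\chi(x+a)=8\chi(a).\tag{2}$$

By Lemma 2.1, a maximum cut of $M_p$ stores an element of $\mathbb Z_p$. Identity (2) lets us prescribe how two such elements interact. Let $K$ be a positive integer, and let $\varphi_h:\mathbb Z_p\to\{0,\dots,2K\}$, $h\in H$, be any functions with $\varphi_h(a)+\varphi_h(a+p/2)=2K$. For $\theta:\Gamma\to\mathbb Z_p$ put
$$\Phi(\theta)=\sum_{v\in\Gamma}\sum_{h\in H}\varphi_h\big(\theta(v+h)-\theta(v)\big).$$

**Lemma 2.2.** *For every sufficiently large $k$ there are positive integers $q,\alpha,c$ and a $k$-set $S\subset\mathbb Z_q\times\mathbb Z^d$ such that, for every torus $\Gamma$, the graph $G(S,\Gamma)$ is simple and $2k$-regular, and*
$$MC(G(S,\Gamma))=\alpha|\Gamma|-c\min_\theta\Phi(\theta).$$

Proof. Put $\kappa_h(a)=\varphi_h(a-1)+2\varphi_h(a)+\varphi_h(a+1)$. By (2),
$$\sum_a\kappa_h(a)\rho(a-b)=8\big(\varphi_h(b)-\varphi_h(b+p/2)\big)=16\big(\varphi_h(b)-K\big).\tag{3}$$
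Since $\rho(a+p/2)=-\rho(a)$, adding the same number to $\kappa_h(0)$ and $\kappa_h(p/2)$ preserves (3). Adding $0$, $1$ or $2$ for one $h$, we arrange that $J=\sum_{h,a}\kappa_h(a)$ is congruent to $k$ modulo $3$. Let $w=2(k-J)/3$ and $q=pw$. Then $w$ is even, and for large $k$
$$w>2Jp(p+1).\tag{4}$$

The group $\mathbb Z_q$ splits into $p$ residue classes modulo $p$, each of size $w$. Consider the $3w$ elements $(a,0)$ with $a\equiv\pm1$ or $p/2\pmod p$. None is its own negative, because $q/2\equiv0\pmod p$. They give $3w/2$ *heavy* jumps. For each $h\in H$ and each class $a$, choose $\kappa_h(a)$ elements $a'$ of that class and take the *light* jumps $(a',h)$. Altogether there are $k$ jumps, and the graph is simple and $2k$-regular. In each *fibre* $\mathbb Z_q\times\{v\}$ the heavy edges form $M_p$ with every vertex replaced by $w$ copies. Every vertex meets $2J$ light edges.

Call a fibre *standard* for $f$ if $f(x,v)=\sigma(x-\theta(v))$ on it, for some $\theta(v)\in\mathbb Z_p$. We claim that all fibres of a maximum cut are standard. Fix a fibre and choose a random vertex independently from each of its classes. Their signs form a random cut $F$ of $M_p$. Let $\eta$ be the probability that $F$ is not a translate of $\sigma$. By Lemma 2.1, the fibre has at least $(2+\eta)w^2$ uncut heavy edges, whereas a standard fibre has $2w^2$.

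Two translates of $\sigma$ never differ in exactly one place. Conditioning on all classes but one, we see that the minority sign occupies a fraction at most $\eta$ of each class. Let $F^*$ be the vector of majority signs. If $F^*$ is a translate of $\sigma$, we can make the fibre standard by changing at most $pw\eta$ signs. Otherwise $\eta\ge\Pr(F=F^*)\ge1-p\eta$, and the whole fibre has only $pw\le(p+1)pw\eta$ vertices. In both cases we can gain at least $w^2\eta$ heavy edges and lose at most $2Jp(p+1)w\eta$ light ones. By (4), $\eta=0$, and the claim follows.

Now let all fibres be standard. A light jump $(a,h)$ gives $q$ edges between the fibres $v$ and $v+h$. The products of the signs at their ends sum to $w\rho(a-b)$, where $b=\theta(v+h)-\theta(v)$. By (3), the size of the cut is
$$\Big(\big(\tfrac32p-2\big)w^2+\tfrac12qJ+8wK|H|\Big)|\Gamma|-8w\,\Phi(\theta).\qquad∎$$

The function $\Phi$ sees only differences. The next lemma recovers letters from them. Let $p=4^{s+1}$ and
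$$\Delta=\{4^j-4^i: 1\le i,j\le s,\ i\ne j\}\subset\mathbb Z_p .$$
Distinct pairs $(i,j)$ give distinct elements of $\Delta$, even modulo $p/2$.

**Lemma 2.3.** *Let $Y\subset\mathbb Z_p$ have at least three elements, and let all differences of distinct elements of $Y$ lie in $\Delta$. Then there is a unique pair $(o,\varepsilon)\in\mathbb Z_p\times\{\pm1\}$ with $Y\subset\{o+\varepsilon4^i:1\le i\le s\}$.*

Proof. Fix $y_0\in Y$, and assign to every other $y\in Y$ the pair $(i,j)$ with $y-y_0=4^j-4^i$. Let $y\ne y'$ have pairs $(i,j)$ and $(i',j')$, and write $y-y'=4^b-4^a$. Then
$$4^j+4^{i'}+4^a\equiv4^i+4^{j'}+4^b\pmod p .$$
Both sides are less than $p$, so their exponents agree as multisets. If $i\ne i'$ and $j\ne j'$, both $j$ and $i'$ would have to be matched with $b$, which is impossible. So any two of our pairs agree in exactly one coordinate, and hence they all agree in the same coordinate.

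A representation with $\varepsilon=1$ means precisely that all pairs have the same first coordinate $i$ and $o=y_0-4^i$. One with $\varepsilon=-1$ means that they have the same second coordinate $j$ and $o=y_0+4^j$. As there are at least two pairs, exactly one of these cases occurs. ∎

A *system of rules* consists of a finite alphabet $\Sigma$, a *penalty* $\pi:\Sigma\to\{0,\dots,4\}$, and a relation $R_h\subset\Sigma^2$ for every nonzero $h\in\{0,1\}^d$. A *labelling* of $\Gamma$ is a map $t:\Gamma\to\Sigma$ with $(t(v),t(v+h))\in R_h$ for all $v$ and $h$. Its *cost* is $\sum_v\pi(t(v))$.

We must also allow holes and reflected pieces. A *patchwork* consists of a set $X\subset\Gamma$ and maps $t:X\to\Sigma$, $\varepsilon:X\to\{\pm1\}$ such that, for every nonzero $h\in\{0,1\}^d$,

* $\varepsilon(v)=\varepsilon(v+h)$ whenever $v$ and $v+h$ lie in $X$;
* $(t(v),t(v+\varepsilon(v)h))\in R_h$ whenever $v$ and $v+\varepsilon(v)h$ lie in $X$.

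Its *cost* is $4|\Gamma\setminus X|+\sum_{v\in X}\pi(t(v))$. Let $\operatorname{lab}(\Gamma)$ and $\operatorname{pat}(\Gamma)$ be the least costs of a labelling and of a patchwork, with $\operatorname{lab}(\Gamma)=\infty$ if there is no labelling.**Theorem 2.4.** *For every system of rules and every sufficiently large $k$ there are positive integers $q,\alpha,c$ and a $k$-set $S\subset\mathbb Z_q\times\mathbb Z^d$ such that, for every torus $\Gamma$, the graph $G(S,\Gamma)$ is simple and $2k$-regular, and*
$$\alpha|\Gamma|-c\operatorname{lab}(\Gamma)\le MC(G(S,\Gamma))\le\alpha|\Gamma|-c\operatorname{pat}(\Gamma).$$

Proof. Make $5^d$ coloured copies of each letter, and number the coloured letters $1,\dots,s$. Put $p=4^{s+1}$ and $K=4\cdot3^d$. For $h\in H$, call $(i,j)$ *$h$-admissible* if $i\ne j$ and, in case $h\in\{0,1\}^d$, the underlying letters are related by $R_h$. For such pairs put
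$$\varphi_h(4^j-4^i)=\begin{cases}\pi(i)&\text{if }h=e_1,\\0&\text{otherwise,}\end{cases}\qquad \varphi_h(4^j-4^i+p/2)=2K-\varphi_h(4^j-4^i).$$
Let $\varphi_h=K$ elsewhere. By Lemma 2.2 it suffices to prove $\operatorname{pat}(\Gamma)\le\min\Phi\le\operatorname{lab}(\Gamma)$.

Given a labelling, colour $\Gamma$ greedily with $5^d$ colours so that points differing by $\pm h$, $h\in H$, get different colours. Put $\theta(v)=4^i$, where $i$ is the coloured letter at $v$. Then $\Phi(\theta)$ is the cost of the labelling.

Conversely, let $\theta$ be arbitrary. Call a pair $(v,v+h)$, $h\in H$, *broken* if $\theta(v+h)-\theta(v)$ does not come from an $h$-admissible pair. A broken pair contributes at least $K$ to $\Phi$. Let $X$ consist of those $v$ whose cube $v+\{-1,0,1\}^d$ contains no broken pair. A pair lies in at most $3^d$ cubes, so the broken pairs contribute at least $4|\Gamma\setminus X|$.

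For $v\in X$, the values of $\theta$ on the cube of $v$ are distinct and satisfy the hypothesis of Lemma 2.3. Let $(o(v),\varepsilon(v))$ be the resulting pair, and define a coloured letter $t(v)$ by $\theta(v)=o(v)+\varepsilon(v)4^{t(v)}$.

Suppose that $v,v+h\in X$ with $0\ne h\in\{0,1\}^d$. Their cubes share at least four points, so by uniqueness they have the same $o$ and $\varepsilon$. The pair $(v,v+h)$ is unbroken and
$$\theta(v+h)-\theta(v)=\varepsilon\,\big(4^{t(v+h)}-4^{t(v)}\big).$$
Thus $(t(v),t(v+h))$ is $h$-admissible if $\varepsilon=1$, and $(t(v+h),t(v))$ is if $\varepsilon=-1$. Forgetting the colours, we obtain a patchwork.

Finally, assign to $v\in X$ the unbroken pair formed by $v$ and $v+\varepsilon(v)e_1$. For either sign, its difference in the direction $e_1$ has the form $4^j-4^{t(v)}$, so it contributes $\pi(t(v))$. No pair is assigned twice, since neighbours in $X$ have the same sign. Hence $\Phi(\theta)$ is at least the cost of the patchwork. ∎

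## 3. MAX-CUT IN POLYNOMIAL FAMILIES

For given $q$ and $N\ge1$ put
$$m_1=6qN+1,\qquad m_2=4qN+1,\qquad m_3=2qN+1.\tag{5}$$
These numbers are odd, pairwise coprime and coprime to $q$. With $n=qm_1\cdots m_d$, the map $(a,v)\mapsto an/q+\sum_i v_in/m_i$ is an isomorphism from $\mathbb Z_q\times\Gamma$ to $\mathbb Z_n$. So the graphs of Theorem 2.4 on the tori (5) form a quadratic family of circulants if $d=2$, and a cubic family if $d=3$.

We need rules for which the two bounds in Theorem 2.4 coincide. A single hole can falsify an entire computation. We therefore obtain $g(r)$ by counting many separate computations, of which a hole can spoil only one.

**The machine.** The polynomial $\langle a,b\rangle=(a+b)^2+a$ is injective on pairs of nonnegative integers. Let $U$ be the following nondeterministic machine with one one-way tape. Its input is a number $Y$ in binary and a number $z$ in unary, on parallel tracks. It checks whether
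$$Y=\langle b,\langle be,\langle br,bT\rangle\rangle\rangle\tag{6}$$
for some positive integers $b,e,r,T$. If so, it simulates the $e$-th nondeterministic machine on $(r,z)$, with polynomial overhead, and accepts if that machine does. We arrange that $U$ never moves left from its marked first cell, always has an applicable instruction, and never leaves an accepting state. Let $Z(Y)$ be the set of $z\ge0$ such that $U$ can accept $(Y,z)$ within $Y$ steps.

**Lemma 3.1.** *For every certifiable $g$ and every $q\ge1$ there is an integer polynomial $N(r)$ such that $N(r)\ge\max(r,g(r))$ and $Z(4qN(r))=\{z:0\le z<g(r)\}$ for all $r\ge1$.*

Proof. Let the $e$-th machine accept the relation $g(r)>z$ in polynomial time, and let $Y$ be given by (6) with $b=4q$. If $z\ge g(r)$, then $U$ never accepts. If $z<g(r)$, it can accept within $C(r+\log Y)^C$ steps, where $C$ does not depend on $T$. Choose an integer polynomial $T(r)\ge\max(r,g(r))$ so large that $C(r+\log Y)^C\le Y$ whenever $Y\ge T(r)$. Then (6) is a polynomial in $r$ whose coefficients are divisible by $b$, and $N=Y/b\ge T$ is as required. ∎

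**The rules.** Write $v=(x,y,z)$. A *layer* is a plane $z=\text{const}$, and a *section* is a plane $y=\text{const}$. Each layer will hold a computation of $U$, with the tape along $e_1$ and time along $e_2$.

A letter consists of bits $\mu_i$ and $b_i$ for $1\le i\le d$, a bit $u$, a *digit* ($0$, $1$ or blank), a *carry* bit, a *flag* bit, and a *cell*. A cell is a tape symbol together with, if the head is there, an applicable instruction (which includes the state). The letter also contains copies of the cells at $v\pm e_1$, and we require these copies to be correct. We call $v$ an *$i$-mark* if $\mu_i(v)=1$. The remaining rules are as follows.

1. We have $\mu_i(v)=\mu_i(v-e_j)$ for $j\ne i$. Unless $v$ is an $i$-mark, $b_i(v)\ne b_i(v-e_i)$.
2. We have $u(v)=u(v-e_2)$. At a 3-mark $u=0$. At a 1-mark which is not a 3-mark $u=1$. At all other points $u(v)=u(v-e_1-e_3)$.
3. The carry at $v$ is $1$ if and only if $v$ is a 1-mark, or both the carry and the digit at $v-e_1$ are $1$. At a 2-mark the digit is blank. Elsewhere it is the digit at $v-e_2$, changed if the carry at $v-e_2$ is $1$. A change turns $1$ into $0$, and turns $0$ or blank into $1$.
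4. At a 2-mark $v$, the tape symbol consists of $\mu_1(v)$, the digit at $v-e_2$, and $u(v)$. The head is there, in the initial state, if and only if $\mu_1(v)=1$. At any other point $v$, the cell results from the three cells stored at $v-e_2$ by executing the recorded instruction, if there is one.
5. If $v+e_2$ is a 2-mark and the head is at $v$ in a nonaccepting state, the flag at $v$ is $1$.

The penalty is $\sum_i\mu_i$ plus the flag. For $d=2$ there is a single layer, and rule 2 is replaced by $u=0$. Every condition concerns one point, or two points differing by a vector in $\{0,1\}^d$. So this is a system of rules.

**Lemma 3.2.** *Let $5\le m_3<m_2<m_1$ be odd. Let $L=\sum_{i\le d}|\Gamma|/m_i$ be the number of axis-parallel lines in $\Gamma$. Put $I=\{0,\dots,m_3-1\}$ if $d=3$, and $I=\{0\}$ if $d=2$. Then*
$$\operatorname{lab}(\Gamma)=\operatorname{pat}(\Gamma)=L+|I\setminus Z(m_2-1)|.$$

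Proof. First consider a layer on which the rules hold, the 1-marks are the points with $x=0$, the 2-marks form a single row, and $u=1$ exactly for $0\le x<z$. Number the rows $0,\dots,m_2-1$, starting with the marked one. By rule 3, row $y$ holds the number $y$ in binary. By rule 4, row $0$ is the initial configuration of $U$ on $(m_2-1,z)$, and the rows describe $m_2-1$ steps of a computation. The head cannot travel around the torus, because $m_2<m_1$. Every computation can occur in this way. By rule 5, the layer must contain a flag if $z\notin Z(m_2-1)$. One flag suffices in that case, and none is needed otherwise.

Now put the $i$-marks on the points with $i$-th coordinate $0$, and let $b_i$ be the parity of that coordinate. Let $u=1$ exactly when $x<z$, and fill the layers as just described. This is a labelling of the stated cost.

Every labelling is a patchwork, so it remains to bound the cost of a patchwork $(X,t,\varepsilon)$ from below. Let $\beta=|\Gamma\setminus X|$. At most $3\beta$ lines are not contained in $X$. On a line in direction $e_i$ contained in $X$, the sign is constant. Since $m_i$ is odd, rule 1 forces an $i$-mark on it. Call such a line *crowded* if it has more than one $i$-mark. If there are $\gamma$ crowded lines and $\nu$ flags, the cost is at least
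$$4\beta+(L-3\beta+\gamma)+\nu=L+\beta+\gamma+\nu.\tag{7}$$

Call a layer or section *perfect* if it lies in $X$ and contains no crowded line. At most $\beta+\gamma$ layers, and at most $\beta+\gamma$ sections, are imperfect. Note that reflecting a patchwork by $v\mapsto-v$ and reversing all signs gives a patchwork of the same cost.

If $d=2$, then either $\beta+\gamma\ge1$, or the single layer is perfect. In the latter case, after a reflection and a translation, the first paragraph applies with $z=0$. In both cases (7) gives the result.

Let $d=3$. If no section is perfect, then $\beta+\gamma\ge m_2>m_3$ and we are done. Otherwise fix a perfect section. It meets every layer, so $\varepsilon$ is constant on its union with all perfect layers. We may assume $\varepsilon=1$ there.

By rule 1, after a translation the 1-marks of the section are its points with $x=0$, and the 3-marks are its points with $z=0$. By rule 2, $u=1$ on the section exactly when $x<z$. Both $\mu_1$ and $u$ are copied along $e_2$ throughout each perfect layer, and the 2-marks of such a layer form one row. So the first paragraph applies to every perfect layer, with its own coordinate $z$. Hence each layer with $z\notin Z(m_2-1)$ is imperfect or contains a flag. There are at most $\beta+\gamma+\nu$ such layers, and (7) completes the proof. ∎

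**Cubic families.** We can now prove the main result.

**Theorem 3.3.** *For every sufficiently large $k$ there are a cubic family $G_N$ of circulants with $k$ jumps, an integer polynomial $P$ and a positive integer $c$ with the following property. A sequence $g$ of nonnegative integers is certifiable if and only if there is an integer polynomial $N(r)$, positive for $r\ge1$, such that*
$$MC(G_{N(r)})=P(N(r))+c\,g(r)\qquad\text{for all }r\ge1 .$$

Proof. Apply Theorem 2.4 to the above rules with $d=3$, and use the tori (5). By Lemma 3.2,
$$MC(G_N)=P(N)+c\,|I\cap Z(4qN)|,\qquad P=\alpha m_1m_2m_3-c(L+m_3).$$
For certifiable $g$, Lemma 3.1 gives the polynomial $N(r)$, since $g(r)\le N(r)<m_3$. Conversely, the identity in the theorem bounds $g$ by a polynomial, and a large cut of $G_{N(r)}$ certifies $g(r)>z$. ∎

In particular, the max-cuts of this one family determine all Turán numbers of all hypergraphs, and all orders of projective planes.

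**Quadratic families.** Regard a binary word as a positive integer $r$. Then $\mathrm E$ and $\mathrm{NE}$ are the classes of sets accepted in deterministic and nondeterministic time polynomial in $r$. So a set is in NE exactly when its indicator is certifiable. By padding, NE contains NEXP-complete sets.

**Theorem 3.4.** *For every sufficiently large $k$ there are a quadratic family $G'_N$ with $k$ jumps, an integer polynomial $P'$ and a positive integer $c'$ such that $MC(G'_N)$ always equals $P'(N)$ or $P'(N)+c'$. Given $N$ in binary, it is NEXP-complete to decide whether it equals the latter.*

Proof. Apply Theorem 2.4 and Lemma 3.2 with $d=2$. The larger value occurs exactly when $0\in Z(4qN)$, which is a condition in NEXP. Let $g$ be the indicator of a NEXP-complete set in NE. The polynomial $N(r)$ of Lemma 3.1 is the required reduction. ∎

**Corollary 3.5.** *For every sufficiently large fixed $k$, the following hold for circulants with $k$ jumps.*

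(i) *With binary input, the problem whether $MC\ge M$ is not in NP. Hence $MC$ is not the maximum of a function computable in time $(\log n)^{O(1)}$ over parameters of $(\log n)^{O(1)}$ bits, as it is in* (1).

(ii) *$MC$ is computable in time polynomial in $n$ if and only if $\mathrm E=\mathrm{NE}$.*

(iii) *All true inequalities $MC\le M$ have certificates verifiable in time polynomial in $n$ if and only if $\mathrm{NE}=\mathrm{coNE}$.*

(iv) *If $\mathrm E\ne\mathrm{NE}$, there is $\delta>0$ such that every upper bound on $MC$ computable in time polynomial in $n$ errs by more than $n^\delta$ on infinitely many $G_N$.*

Proof. Part (i) follows from Theorem 3.4, since $\mathrm{NP}\ne\mathrm{NEXP}$ by the nondeterministic time hierarchy theorem [SFM].

For the "only if" parts of (ii) and (iii), apply Theorem 3.3 to the indicator of an arbitrary set in NE. For the converses, note that an instance $(n,a_1,\dots,a_k,M)$ has $O(\log n)$ bits, and that the instances with $MC\ge M$ form a set in NE.

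For (iv), take $A\in\mathrm{NE}\setminus\mathrm E$. Let $g(r)=r$ on $A$ and $g(r)=0$ elsewhere. Choose $\delta$ so that the order $n$ of $G_{N(r)}$ satisfies $n^\delta<r$ for large $r$. A bound with error at most $n^\delta$ on almost all $G_N$ would then place $A$ in E. ∎

By [JS], the condition in (iii) is equivalent to a positive answer to Asser's question whether first-order spectra are closed under complementation. With $n$ in unary, our problem has only polynomially many instances of each size, so it is not NP-complete unless $\mathrm P=\mathrm{NP}$ [M]. Thus, if $\mathrm E\ne\mathrm{NE}$, it is neither polynomially solvable nor NP-complete.

The *bipartite density* of $G$ is $MC(G)/|E(G)|$. In the next statement the number of jumps is not fixed.

**Corollary 3.6.** *No algorithm decides whether the bipartite densities of a given quadratic family converge to a given rational number.*

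Proof. It is undecidable whether a finite set of Wang tiles tiles the plane [B]. View such a set as a system of rules with $d=2$ and $\pi=0$. The construction in Theorem 2.4 is effective, and (5) gives a quadratic family.

If the plane can be tiled, wrap a tiled rectangle around $\Gamma$ and define $\theta$ as for a labelling. Only $O(N)$ pairs are broken, so $\Phi(\theta)=O(N)$ and the densities tend to $\alpha/(kq)$. Otherwise, by compactness, some $B\times B$ square cannot be tiled. Every patchwork then has a hole in each such square. So $\operatorname{pat}(\Gamma)\ge4|\Gamma|/B^2$, and the densities stay away from $\alpha/(kq)$. ∎

**Linear families.** A standard transfer argument shows that quadratic families are the simplest ones for which Theorem 3.4 can hold.

**Proposition 3.7.** *For a linear family, $MC(G_N)$ is eventually linear in $N$ on each residue class of some modulus.*

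Proof. Let $n=AN+B$ and $a_i=A_iN+B_i$. If $A=0$, the graphs repeat periodically. Otherwise we may shift $N$ so that $B\ge0$. For $0\le y<N$, let column $y$ consist of the vertices $xN+y$, $0\le x<A$. If $x\pm A_i=jA+x'$ with $0\le x'<A$, then
$$xN+y\pm a_i\equiv x'N+(y\pm B_i-jB)\pmod n.$$
So the edges join nearby columns in a fixed pattern, except for edges within a bounded set formed by the first and last few columns and the $B$ remaining vertices. For large $N$, the graph on this set does not depend on $N$.

Fix the signs on this set. The best cut is then a constant plus the largest weight of a walk of length $N-\text{const}$ between two given vertices of a fixed digraph with integer weights. The pairs (length, weight) of such walks form a semilinear set by Parikh's theorem [P], and the assertion follows. ∎

## 4. EXACT CIRCULANTS

In this section $k$ is any fixed positive integer. Let $Q$ be the Laplacian of $G=C_n(a_1,\dots,a_k)$. A cut $f$ has $\frac14f^TQf$ edges, so $G$ is exact if and only if $\lambda_\infty$ has an eigenvector with entries $\pm1$. In that case $\lambda_\infty$ is an integer. Hence $G$ is exact if and only if, for some integer $0\le\lambda\le4k$, we have $\lambda_\infty\le\lambda$ and the equation $Qf=\lambda f$ has a solution with values $\pm1$.

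For the first condition we use a theorem of Lawrence, whose short proof we include.

**Lemma 4.1** ([L]). *Let $O\subset(\mathbb R/\mathbb Z)^k$ be open. There are finitely many closed subgroups disjoint from $O$ such that every closed subgroup disjoint from $O$ lies in one of them.*

Proof. We prove this for the subgroups of a closed subgroup $T$, by induction on $T$. This is possible because annihilators in $\mathbb Z^k$ satisfy the ascending chain condition. If $T$ misses $O$, there is nothing to prove.

Otherwise take a smooth $\psi\ge0$, supported in $O$, with mean $m>0$ on $T$. Choose a finite $F\subset\mathbb Z^k$ with $\sum_{\xi\notin F}|\hat\psi(\xi)|<m$. The mean of $\psi$ on a closed subgroup is the sum of $\hat\psi$ over its annihilator. So a closed subgroup of $T$ which misses $O$ is annihilated by some $\xi\in F$ that does not annihilate $T$. It therefore lies in one of finitely many proper closed subgroups of $T$. ∎

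For the second condition, let $b_0=0$ and let $b_1,\dots,b_{2k}$ be the numbers $\pm a_i$. Put $c_0=\lambda-2k$ and $c_j=1$ for $j\ge1$. The equation $Qf=\lambda f$ becomes
$$\sum_jc_jf(x+b_j)=0\qquad(x\in\mathbb Z_n).\tag{8}$$
Let $v_\ell$ denote the $\ell$-adic valuation. The *type* of $G$ is the list of all order relations among $v_\ell(n)$ and the numbers $v_\ell(b_i-b_j)$, $i\ne j$, for each prime $\ell\le4k$. There are finitely many types. The next proof adapts the dilation and isometry arguments known for tilings of the integers ([T], [LL]).

**Lemma 4.2.** *Whether* (8) *has a solution with values $\pm1$ depends only on $\lambda$ and the type of $G$.*

Proof. Let $f$ be such a solution and $\ell>4k$ a prime. Raising the operator in (8) to the power $\ell$ gives $\sum_jc_jf(x+\ell b_j)\equiv0\pmod\ell$. This sum has absolute value at most $4k$, so it vanishes. Write $n=n_0n_1$, where the prime factors of $n_0$ are at most $4k$ and those of $n_1$ are larger. Repeating the argument shows that $x\mapsto f(n_1x)$ solves (8) on $\mathbb Z_{n_0}$. Conversely, solutions on $\mathbb Z_{n_0}$ lift to $\mathbb Z_n$. So we may assume $n=n_0$.

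The complex solutions of (8) are spanned by the characters $x\mapsto\zeta^x$ with $\sum c_j\zeta^{b_j}=0$. Cyclotomic polynomials are irreducible, so this condition depends only on the order $D$ of $\zeta$. The characters of order $D$ span the space of $D$-periodic functions orthogonal to all $D'$-periodic functions, for the proper divisors $D'$ of $D$. Hence the solution space is invariant under every permutation of $\mathbb Z_n$ that preserves congruence modulo each divisor of $n$.

For each prime $\ell\mid n$, represent $x\in\mathbb Z_n$ by the word of its lowest $v_\ell(n)$ digits in base $\ell$, lowest first. This identifies $\mathbb Z_n$ with a product of leaf sets of complete rooted trees. Call $(y_0,\dots,y_{2k})$ a *copy* if, for all $\ell,i,j$, the words of $y_i$ and $y_j$ first differ in the same position as those of $b_i$ and $b_j$, and are equal when those are equal. Every translate of $(b_j)$ is a copy. Every copy is the image of $(b_j)$ under a product of automorphisms of the trees, and such a product preserves the solution space. Thus $f$ solves (8) if and only if $\sum c_jf(y_j)=0$ for every copy.

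Call a position *relevant* for $\ell$ if it equals some $v_\ell(b_i-b_j)$. Form a smaller product $W$ by retaining only the relevant positions, and define copies in $W$ in the same way. Deleting the irrelevant digits maps copies in $\mathbb Z_n$ to copies in $W$. Inserting zeros maps copies in $W$ to copies in $\mathbb Z_n$. So a $\pm1$ function with zero sum on all copies exists on $\mathbb Z_n$ if and only if one exists on $W$. The set $W$ and its copies are determined by the type. ∎

**Theorem 4.3.** *For every $k$ there is a finite set $F\subset\mathbb Z^k$ such that exactness of $C_n(a_1,\dots,a_k)$ depends only on its type and on which of the congruences*
$$\xi_1a_1+\dots+\xi_ka_k\equiv0\pmod n,\qquad\xi\in F,$$
*hold. In particular, for fixed $k$, exactness can be decided in time polynomial in $\log n$.*

Proof. The Laplacian eigenvalues are the values of $\sum_i(2-2\cos2\pi x_i)$ on the subgroup of $(\mathbb R/\mathbb Z)^k$ generated by $(a_1/n,\dots,a_k/n)$. So $\lambda_\infty\le\lambda$ means that this subgroup misses a fixed open set. By Lemma 4.1, this holds exactly when its generator lies in one of finitely many closed subgroups. Each of them is defined by finitely many integer vectors. Let $F$ collect these vectors for $\lambda=0,\dots,4k$, and apply Lemma 4.2.

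The algorithm evaluates the congruences and the type, and consults a finite table. ∎

**Corollary 4.4.** *In every polynomial family, the set of $N$ for which $G_N$ is exact is eventually periodic.*

Proof. We may assume that $n(N)$ is not constant. A congruence in Theorem 4.3 has the form $n(N)\mid B(N)$ for an integer polynomial $B$. If $n$ does not divide $B$ in $\mathbb Q[N]$, it fails for large $N$. Otherwise it says that a rational polynomial takes an integer value, which is a periodic condition.

The type is given by comparisons $v_\ell(B(N))\le v_\ell(B'(N))$ of nonzero integer polynomials. For large $N$ we may cancel their common factor. Then some combination of $B$ and $B'$ over $\mathbb Z[N]$ is a nonzero integer $D$. The smaller of the two valuations is at most $v_\ell(D)$, so the comparison depends only on $N$ modulo $\ell^{v_\ell(D)+1}$. ∎
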